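# A Dichotomy for Efficient Learning with Arbitrary Covariate Shift

Claude

*Autonomous unpublished manuscript*

We study which classes of Boolean functions can be learned in polynomial time when the training distribution $P$ and the test distribution $Q$ are arbitrary. The model is PQ-learning (Goldwasser et al., 2020), in which the learner sees unlabeled test examples and may abstain. Kalai and Kanade (2021) showed that parities are PQ-learnable, while PQ-learning conjunctions is as hard as PAC learning DNF. We classify every class that is closed under substituting literals and constants for variables. Call a class *tame* if, after a bounded number of variables are fixed, each member becomes a polynomial of bounded degree over a prime field of bounded size. Tame classes are PQ-learnable, with no errors and no test data. A PQ-learner for any other class would PAC learn either DNF or the XOR of two linear congruences modulo different primes. The main step is an unconditional structure theorem, which shows that tameness is decided by the symmetric functions in the class.

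## 1 Introduction

Suppose a function from a known class $C$ labels training examples drawn from $P$, and predictions must be made on examples from an unrelated distribution $Q$. A PQ-learner may reject examples. It must rarely err under $Q$ and rarely reject under $P$. Goldwasser et al. (2020) showed that a number of examples polynomial in the VC dimension suffices.

Kalai and Kanade (2021) asked what this guarantee costs computationally. They proved that PQ-learning is equivalent to reliable learning, that is, learning with one-sided noise. They placed it between PAC and agnostic learning by means of two examples:

(a) Parities are PQ-learnable, by rejecting outside the span of the training data.

(b) Conjunctions are not PQ-learnable unless DNF is PAC learnable.

This leaves open which classes are efficiently PQ-learnable. Example (b) rules out halfspaces, decision lists and every other class containing conjunctions. A class that avoids large conjunctions, however, has no evident algebraic structure, and there might be many such classes needing new algorithms. We show that the two examples, together with one further obstruction that mixes two moduli, account for all projection-closed classes.

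### 1.1 Tame classes

A *projection* of a Boolean function is obtained by replacing each variable by a literal or a constant. A class is *projection-closed* if it contains all projections of its members. Examples include conjunctions, halfspaces, decision lists, $k$-juntas, and polynomials or polynomial threshold functions of a given degree.

**Definition 1 (Tame).** A function $f:\{0,1\}^d\to\{0,1\}$ is *$t$-tame* if there is a set $S$ of at most $t$ variables with the following property. For every assignment to $S$, the restricted function has degree at most $t$ over $\mathbb F_p$ for some prime $p\le t$. The prime may depend on the assignment. A class is *tame* if there is one $t$ for which all its members are $t$-tame.

For distinct primes $p,q$, let $\mathsf{MIX}_{p,q}$ be the class of functions

$$x\mapsto \mathbf 1[\ell(x)\equiv 0 \bmod p]\ \oplus\ \mathbf 1[\ell'(x)\equiv 0\bmod q],$$

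where $\ell,\ell'$ are affine forms with integer coefficients.

### 1.2 The dichotomy

Our main result, Theorem 2, says that every tame class is PQ-learnable, and that a PQ-learner for any other projection-closed class yields a PAC learner for DNF or for some $\mathsf{MIX}_{p,q}$. Thus, if these PAC problems are hard, **a projection-closed class is PQ-learnable if and only if it is tame.**

The algorithm for tame classes never errs and never looks at $Q$. Unlabeled test data is what makes arbitrary covariate shift statistically tractable for all VC classes. Under the same assumptions, it does not make a single additional projection-closed class efficiently learnable.

Hardness of DNF is the assumption used by Kalai and Kanade. The class $\mathsf{MIX}_{2,3}$ contains the alternative mod-2/mod-3 weak pseudorandom function candidate of Boneh et al. (2018), so a PAC learner would break that candidate. For other pairs of primes we make the analogous assumption, and we do not derive it from a more standard one. Some assumption about these classes is unavoidable, since they are themselves projection-closed and not tame. Section 5.2 narrows the cases in which it is used.

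We also classify agnostic learning, assuming it is hard for a single linear congruence modulo each prime. The resulting picture is as follows.

| Projection-closed class | PQ-learnable | Agnostically learnable |
|---|---|---|
| juntas of bounded size | yes | yes |
| any other tame class | yes | no |
| not tame | no | no |

Under a stronger, sparse form of the assumption on $\mathsf{MIX}_{p,q}$, the PQ dichotomy extends to every class closed under renaming variables (Section 5.3).

### 1.3 The structure theorem

Write $|z|$ for Hamming weight and let $\mathbb N=\{0,1,\dots\}$. A sequence $G:\mathbb N\to\{0,1\}$ is a *profile* of $C$ if, for every $r$, the function $z\mapsto G(|z|)$ on $\{0,1\}^r$ belongs to $C$. Disjunctions have the profile $0,1,1,\dots$, and parities have the profile $0,1,0,1,\dots$.

Theorem 1 says that a projection-closed class is tame exactly when each of its profiles is periodic with a prime-power period. The hypothesis concerns only symmetric functions, while the conclusion gives a polynomial representation of every member.

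The difficulty is to find the algebra. We construct a group from the operation of switching on more variables, in the limit where these variables avoid any given finite set. If large conjunctions and disjunctions are absent, this group is nilpotent of finite exponent. Its Sylow $p$-subgroup produces polynomials over $\mathbb F_p$, and an interaction between two Sylow subgroups produces a profile with a mixed period. The proof uses compactness and gives no explicit bound on $t$.

### 1.4 Related work

The closest work is that of Kalai and Kanade (2021). We use their reduction from reliable learning to PQ-learning and their weak-learning argument for DNF. Our algorithm extends their parity algorithm, and its analysis is of the kind used in "knows what it knows" learning (Li et al., 2011). Klivans et al. (2026) proved that distribution-free testable learning with distribution shift is also equivalent to PQ-learning. Our classification therefore applies to that model as well as to reliable learning. Another line of work obtains PQ algorithms by restricting $P$ (Goel et al., 2024; Chandrasekaran et al., 2026).

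Learnability dichotomies are known for formulas over a fixed set of gates (Dalmau, 1999; ten Cate, 2026). Those classes are closed under composition, so they are listed by Post's lattice. We assume no closure under composition.

Barrington et al. (1990) showed that programs over nilpotent groups cannot compute large conjunctions. Our argument goes in the opposite direction. It adapts ideas from topological dynamics: enveloping semigroups, recurrence along finite unions (Furstenberg, 1981; Bergelson et al., 1994; Bergelson and Leibman, 2018), and cube structures (Host et al., 2010; Antolín Camarena and Szegedy, 2010). Lemma 8 is close in spirit to the structure theory of finite nilspaces (Szegedy, 2010). We prove what we need from these areas directly.

Section 5.2 uses the representation of conjunctions modulo composite numbers due to Barrington et al. (1994). For cryptanalysis of functions that mix moduli, see Cheon et al. (2021) and Chen et al. (2025).

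## 2 Preliminaries and Background

A class is a family $C=\bigcup_{d\ge0}C_d$, where $C_d$ consists of functions $\{0,1\}^d\to\{0,1\}$. Let $\bar C=\{1-f:f\in C\}$. Learners and their hypotheses must run in time polynomial in $d$, $1/\epsilon$ and $1/\delta$, unless another bound is stated. All learning is distribution-free and may be improper.

### 2.1 PQ Learning and Reliable Learning

For $h:\{0,1\}^d\to\{0,1,\bot\}$, put $\mathrm{err}_Q(h;f)=\Pr_{x\sim Q}[h(x)=1-f(x)]$ and $\mathrm{rej}_P(h)=\Pr_{x\sim P}[h(x)=\bot]$.

**Definition 2 (Goldwasser et al., 2020).** A *PQ-learner* for $C$ receives examples from $P$ labeled by some $f\in C_d$, and unlabeled examples from $Q$. For all $P,Q,f$, with probability at least $1-\delta$, it outputs $h$ with $\mathrm{err}_Q(h;f)\le\epsilon$ and $\mathrm{rej}_P(h)\le\epsilon$.

**Definition 3 (Kalai et al., 2012).** A *positive reliable learner* for $C$ receives examples from an arbitrary labeled distribution. With probability at least $1-\delta$, its output has false positive rate at most $\epsilon$, and false negative rate at most $\epsilon$ more than that of any member of $C$ with no false positives.

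Kalai and Kanade (2021, Theorem 2) proved that if $C$ contains both constants and is PQ-learnable, then $C$ and $\bar C$ have positive reliable learners. Their argument for DNF gives the following.

**Lemma 1.** If $C$ contains both constants and is PQ-learnable, then ORs of $s$ members of $C$ are PAC learnable in time $\mathrm{poly}(d,s,1/\epsilon,1/\delta)$. The same holds for ORs of $s$ members of $\bar C$.

*Proof.* Let the target equal $1$ with probability $\rho$. None of its $s$ terms has false positives, and one has false negative rate at most $\rho(1-1/s)$. The reliable learner with accuracy $1/(16s)$ therefore has error at most $\rho(1-1/s)+1/(8s)$. The constant $1$ has error $1-\rho$. The smaller of these is at most $1/2-1/(8s)$. Choose between the two on a fresh sample and apply boosting (Schapire, 1990). ∎

### 2.2 Projections and Polynomials

A *substitution* is a map $\sigma:\{0,1\}^r\to\{0,1\}^d$ each of whose coordinates is a constant or a literal. The projections of $f$ are the functions $f\circ\sigma$. We identify a Boolean vector with the set of its nonzero coordinates, and call the all-ones vector the *top* vertex.

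A sequence $G$ *has period* $m\ge1$ if $G(n+m)=G(n)$ for all $n\ge0$. We count $1$ as a prime power.

Write $\deg_p f$ for the degree of the multilinear polynomial representing $f$ over $\mathbb F_p$. It is at most $D$ if and only if the alternating sum of $f$ vanishes modulo $p$ on every $(D+1)$-dimensional face. Projection does not increase it. Any $\mathbb F_p$-valued function of $s$ functions of degree at most $D$ has degree at most $s(p-1)D$.

**Lemma 2.** Let $N$ be an integer polynomial of degree at most $j$ on $\{0,1\}^r$, and let $\lambda:\mathbb Z/p^e\to\mathbb F_p$. Then $\deg_p\lambda(N)\le j(p^e-1)$.

*Proof.* Take the coefficients of $N$ nonnegative, so that $N$ is a sum of monomials with repetition. Then $\binom Ni$ is the $i$th elementary symmetric polynomial in these monomials and has degree at most $ji$. By Lucas's theorem, the functions $n\mapsto\binom ni\bmod p$ for $i<p^e$ have period $p^e$. By triangularity they span all functions on $\mathbb Z/p^e$. ∎

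For a function on a product of sets, call a point *sensitive* in coordinate $i$ if altering that coordinate alone can change the value.

**Lemma 3.** If a function on a product of finitely many sets depends on at least two coordinates, then some point is sensitive in two coordinates.

*Proof.* Suppose not. Take two points with different values that differ only in coordinate $i$. Neither is sensitive in any other coordinate. Altering another coordinate in both therefore gives a new pair with the same two values. Repeating this shows that every line in direction $i$ is nonconstant. So every point is sensitive in $i$ and in no other coordinate, and the function depends only on $i$. ∎

## 3 Dichotomy Results

We first state the structure theorem and use it to prove the dichotomy. The structure theorem is proved in Section 4.

**Theorem 1 (Structure).** A projection-closed class $C$ is tame if and only if every profile of $C$ has a prime-power period. Moreover, if $C$ is not tame, then at least one of the following holds:

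1. $C$ contains all conjunctions;
2. $C$ contains all disjunctions;
3. $C$ has a periodic profile whose least period has two distinct prime factors.

**Theorem 2 (Dichotomy).**

(a) Every tame class is PQ-learnable, with zero error and without examples from $Q$.

(b) If a projection-closed class is PQ-learnable and not tame, then polynomial-size DNF is PAC learnable, or $\mathsf{MIX}_{p,q}$ is PAC learnable for some primes $p\ne q$.

The learner in part (a) knows $t$, but knows neither the set $S$ nor the primes. It tries all choices and predicts only when they agree.

> **Algorithm 1.** *Inputs:* $t$ and a labeled sample.
>
> 1. Let $\mu(x)$ be the vector of monomials of degree at most $t$. A *guess* is a set $S$ of at most $t$ variables, with a prime $p_Z\le t$ for each assignment $Z$ to $S$.
> 2. For each guess and each $Z$, form the linear system $w_Z\cdot\mu(x)=f(x)$ over $\mathbb F_{p_Z}$, with one equation for each training example satisfying $x_S=Z$. Discard the guess if any of its systems is inconsistent.
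> 3. A remaining guess *predicts* on $x$ if $\mu(x)$ lies in the row span of its system for $Z=x_S$. Its prediction is the value of $w_Z\cdot\mu(x)$ forced by that system.
> 4. Return $h$, where $h(x)=b$ if all remaining guesses predict $b\in\{0,1\}$, and $h(x)=\bot$ otherwise.

*Proof of Theorem 2.* (a) A correct guess is never discarded and never predicts incorrectly. Hence $h(x)\in\{f(x),\bot\}$ for every $x$.

Add the training examples one at a time, and let $h_i$ be the classifier after $i$ of them. The rejection region can only shrink. If $h_i$ rejects the next example, then adding it either raises the rank of some system or causes a guess to be discarded. There are $O_t(d^t)$ guesses, each with total rank $O_t(d^t)$. So this happens at most $L=O_t(d^{2t})$ times, and

$$(n+1)\,\mathbb E[\mathrm{rej}_P(h_n)]\le\sum_{i=0}^n\mathbb E[\mathrm{rej}_P(h_i)]\le L .$$

By Markov's inequality, $n=\lceil L/(\epsilon\delta)\rceil$ examples suffice. The running time is polynomial for fixed $t$.

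(b) Apply Theorem 1 to the class $C$. In each case $C$ contains both constants. In cases 1 and 2, one of $C,\bar C$ contains all conjunctions, so Lemma 1 learns DNF.

In case 3, let $G$ be the profile and $m$ its least period. View $G$ as a function on $\mathbb Z/m$, which is a product of cyclic groups of prime-power order for distinct primes. Since $m$ is least, $G$ depends on every factor. Lemma 3 gives primes $p\ne q$, a point $c$, and elements $\alpha,\beta$ of the $p$-factor and the $q$-factor, such that

$$\gamma(u,v)=G(c+u\alpha+v\beta),\qquad u,v\in\{0,1\},$$

depends on both arguments.

Now let $u,v$ be Boolean functions with $\deg_pu\le D$ and $\deg_qv\le D$. Lift their polynomials to integer polynomials $\tilde u,\tilde v$. If $p^e$ is the $p$-part of $m$, then $\tilde u(x)^m\equiv u(x)\pmod{p^e}$, and likewise for $v$. Thus

$$\gamma(u(x),v(x))=G\big(c+\alpha\tilde u(x)^m+\beta\tilde v(x)^m\big).\tag{1}$$

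After its coefficients are reduced modulo $m$, the argument on the right is a sum of monomials of degree at most $mD$, with repetition. Since $G$ is a profile and $C$ is projection-closed, (1) is a member of $C$ applied to the vector of all such monomials.

The two congruences defining a member of $\mathsf{MIX}_{p,q}$ are such functions $u,v$, with $D=\max(p,q)$, and so are their negations. There are only polynomially many monomials of degree at most $mD$. If $\gamma$ is XOR or its complement, then $u\oplus v$ is a member of $C$ or $\bar C$ over these monomials. Otherwise $\gamma$ or $1-\gamma$ is a conjunction of two literals. In that case

$$u\oplus v=(u\wedge\bar v)\vee(\bar u\wedge v)$$

is an OR of two members of $C$, or of two members of $\bar C$. In either case Lemma 1 learns $\mathsf{MIX}_{p,q}$. ∎

## 4 Structure Results

We now prove Theorem 1. One direction is short. Let $G$ be a profile of a $t$-tame class. Setting the variables in $S$ to zero shows that, for some prime $p\le t$ and arbitrarily large $r$, the function $G(|z|)$ on $r$ variables has $\deg_p\le t$. Hence $G(n)\equiv\sum_{i\le t}c_i\binom ni\pmod p$ for all $n$. By Lucas's theorem, $G$ has a period that is a power of $p$.

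The profiles of OR and NOR are not periodic. Also, a projection-closed class containing $\mathrm{OR}_k$ for infinitely many $k$ contains all disjunctions, and similarly for $\mathrm{NOR}_k$ and conjunctions. So for the rest of this section we assume:

> $C$ is projection-closed and, for some $k$, contains neither $\mathrm{OR}_k$ nor $\mathrm{NOR}_k$.

It remains to show that all profiles are then periodic, and that $C$ is tame if they all have prime-power periods.

The plan is as follows. Section 4.1 shows that, on a cube of a fixed large dimension, any one value of a member of $C$ is determined by the others. Section 4.2 uses this to build a nilpotent group acting on functions of infinitely many variables. Section 4.3 obtains polynomials from a single Sylow subgroup. Section 4.4 shows that finitely many variables decide which prime is in use, and Section 4.5 returns to finite cubes.

### 4.1 Consequences of Ramsey Theory

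We use the finite unions theorem (see Graham et al., 1990). It states that for all $k,c$ and all sufficiently large $r$, every $c$-coloring of the nonempty subsets of $[r]$ admits $k$ disjoint nonempty sets whose nonempty unions all have the same color.

**Lemma 4.** There are numbers $R(s)$ such that the following hold, with $K=R(2)$ and $m=(2^K)!$.

(a) If $f_1,\dots,f_s\in C_r$ and $r\ge R(s)$, then for every $z$ there is $z'\ne z$ with $f_i(z')=f_i(z)$ for all $i$.

(b) If $f_1,\dots,f_s\in C_d$ and $A\subseteq[d]$, then some $B\subseteq A$ with $|B|<R(s)$ has $f_i(B)=f_i(A)$ for all $i$.

(c) Two members of $C_K$ that agree outside a single vertex are equal.

(d) Every profile of $C$ has period $m$.

*Proof.* (a) After negating variables, assume $z=\emptyset$. Color each nonempty set by the values of $f_1,\dots,f_s$, and apply the finite unions theorem to obtain $B_1,\dots,B_k$. For each $i$, the projection $I\mapsto f_i(\bigcup_{j\in I}B_j)$ is constant on nonempty $I$. It is neither $\mathrm{OR}_k$ nor $\mathrm{NOR}_k$, so it is constant. Take $z'=B_1$.

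(b) Choose a minimal $B\subseteq A$ with the required values. If $|B|\ge R(s)$, then (a), applied to the cube of subsets of $B$, gives a smaller one.

(c) By (a), one point of disagreement gives another.

(d) For each $n$, the function $z\mapsto G(n+|z|)$ lies in $C_K$. By (c), each window of $K$ consecutive values of $G$ determines both the next value and the previous one. Two of the first $2^K+1$ windows coincide. Propagating in both directions shows that $G$ has a period of at most $2^K$, and this divides $m$. ∎

### 4.2 A Nilpotent Group

Let $V$ be an infinite set, and let $\mathcal F$ be the family of its finite subsets. An *$r$-cube of sets* is a map $\pi:\{0,1\}^r\to\mathcal F$ such that, for each $v\in V$, the indicator $\mathbf 1[v\in\pi(z)]$ is a constant or a literal. Its *support* is $\bigcup_z\pi(z)$. It *avoids* $S$ if its support is disjoint from $S$. The vertexwise union of two $r$-cubes with disjoint supports is an $r$-cube.

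Define

$$\Omega=\{y:\mathcal F\to\{0,1\}\ :\ y\circ\pi\in C\text{ for every cube of sets }\pi\}.$$

This is a closed, hence compact, subset of $\{0,1\}^{\mathcal F}$. For $B\in\mathcal F$, define a continuous map $T_B:\Omega\to\Omega$ by

$$(T_By)(A)=y(A\cup B).$$

Then $T_BT_{B'}=T_{B\cup B'}$, and $T_\emptyset$ is the identity, which we write as $1$.

Let $M=\Omega^\Omega$ be the semigroup of all maps from $\Omega$ to itself, with the product topology. It is compact, and the continuous functions $g\mapsto(gy)(A)$ separate its points. Right multiplication by any element is continuous, as is left multiplication by any $T_B$. We do not assume that multiplication is continuous in any other sense.

For an $r$-cube of sets $\pi$, let $T_\pi\in M^{\{0,1\}^r}$ be the map $z\mapsto T_{\pi(z)}$. Define the compact sets

$$E^{[r]}_S=\overline{\{T_\pi:\pi\text{ avoids }S\}},\qquad E^{[r]}=\bigcap_{S\in\mathcal F}E_S^{[r]},\qquad E=E^{[0]}.$$

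We call the elements of $E^{[r]}$ *cubes* and multiply them vertexwise. For $j\ge1$, put

$$E_j=\{a\in E:\ (z\mapsto a^{z_1z_2\cdots z_j})\in E^{[j]}\}.$$

**Lemma 5.**

(a) Cubes are closed under composition with substitutions. For $g\in E$, the pair $(1,g)$ lies in $E^{[1]}$. For every cube $\mathbf g$, $y\in\Omega$ and $A\in\mathcal F$, the function $z\mapsto(\mathbf g(z)y)(A)$ lies in $C$.

(b) If $\pi$ is an $r$-cube of sets avoiding $S$ and $\mathbf g\in E^{[r]}$, then $T_\pi\mathbf g\in E_S^{[r]}$.

(c) Each $E^{[r]}$ is a group of exponent dividing $m$.

(d) The $E_j$ form a decreasing chain of normal subgroups, with $E_1=E$, $[E_i,E_j]\subseteq E_{i+j}$ and $E_K=\{1\}$.

*Proof.* (a) If $\pi$ and $B$ avoid $S$, then $\pi\circ\sigma$ and $(\emptyset,B)$ are cubes of sets avoiding $S$. Also $z\mapsto y(A\cup\pi(z))$ lies in $C$. All three statements pass to closures. In particular, cubes have entries in $E$, and constant maps into $E$ are cubes.

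(b) The cube $\mathbf g$ is a limit of maps $T_{\pi'}$, where $\pi'$ avoids both $S$ and the support of $\pi$. For these, $T_\pi T_{\pi'}=T_{\pi\cup\pi'}\in E_S^{[r]}$. Left multiplication by $T_\pi$ is continuous, which gives the claim.

(c) By (b) and the continuity of right multiplication, $E_S^{[r]}\mathbf g\subseteq E_S^{[r]}$ for every $S$. So $E^{[r]}$ is a semigroup, and it contains the identity. For $g\in E$, the map $z\mapsto g^{|z|}=g^{z_1}\cdots g^{z_r}$ is therefore a cube. By (a), $n\mapsto(g^ny)(A)$ is a profile. Lemma 4(d) gives $(g^my)(A)=y(A)$ for all $y$ and $A$, so $g^m=1$. Thus $\mathbf g^{m-1}$ is the inverse of $\mathbf g$.

(d) Each $E_j$ is a subgroup, and conjugating by constant cubes shows that it is normal. Part (a) gives $E_1=E$, and setting $z_{j+1}=1$ gives $E_{j+1}\subseteq E_j$. The commutator of $a^{z_1\cdots z_i}$ and $b^{z_{i+1}\cdots z_{i+j}}$ is $[a,b]^{z_1\cdots z_{i+j}}$, which gives the commutator inclusion.

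Finally, let $a\in E_K$. The function $z\mapsto(a^{z_1\cdots z_K}y)(A)$ agrees with the constant $y(A)$ outside the top vertex, and both lie in $C_K$. By Lemma 4(c), $(ay)(A)=y(A)$. Hence $a=1$. ∎

A nilpotent group of finite exponent is the direct product of its Sylow subgroups. Write $E=\prod_{p\mid m}E^{(p)}$, and let $g_{(p)}$ be the $p$-component of $g$. It is a fixed power of $g$, so taking $p$-components vertexwise maps cubes to cubes.

We need a difference operation. Given $\mathbf g\in E^{[r]}$, replace $\mathbf g(z)$ by $\mathbf g(z)\mathbf g(z^{i\to0})^{-1}$, successively for $i=1,\dots,r$. Here $z^{i\to0}$ is $z$ with coordinate $i$ set to zero. The result is a cube equal to $1$ outside the top vertex. Its top entry, denoted $\Delta\mathbf g$, therefore satisfies

$$\Delta\mathbf g\in E_r.\tag{2}$$

Call a sequence $\xi:\mathbb N\to E$ *polynomial* if $z\mapsto\xi(|z|)$ is a cube in every dimension. For example, $n\mapsto a^nh$ is polynomial for all $a,h\in E$.

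**Lemma 6.** If a polynomial sequence $\xi$ has a period that is a power of $p$, then $\xi(1)\xi(0)^{-1}\in E^{(p)}$. Moreover, $E^{(p)}$ is closed.

*Proof.* Fix a prime $q\ne p$ dividing $m$. Let $\eta(n)=\xi(n)_{(q)}$, which is also polynomial, and let $q^e$ be the $q$-part of $m$. Define $\partial\eta(n)=\eta(n+1)\eta(n)^{-1}$. Applying (2) to the $K$-dimensional cube $z\mapsto\eta(n+|z|)$ gives $\partial^K\eta(n)=1$.

Suppose that $\zeta$ is a sequence in $E^{(q)}$ and $\partial\zeta$ has period $L$. Then

$$\zeta(n+L)\zeta(n)^{-1}=\partial\zeta(n+L-1)\cdots\partial\zeta(n)$$

also has period $L$ as a function of $n$. Its $q^e$th power is $1$, so $\zeta$ has period $Lq^e$. Applying this $K$ times shows that $\eta$ has a period that is a power of $q$. It also has a period that is a power of $p$, so it is constant. This proves the first claim.

Now let $a$ be the limit of a net $a_\iota$ in $E^{(p)}$. Along a subnet, the sequences $(a_\iota^n)_{n\ge0}$ converge in $E^{\mathbb N}$ to some $\xi$. The sets $E^{[r]}$ are closed, so $\xi$ is polynomial. The $p$-part of $m$ is a period of $\xi$, and $\xi(0)=1$, $\xi(1)=a$. The first claim gives $a\in E^{(p)}$. ∎

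### 4.3 One Prime

The following form of compactness will be used twice.

**Lemma 7.** Let $\theta$ and the members of a family $\Psi$ be continuous finite-valued functions on a compact space $X$. If the values of all members of $\Psi$ determine the value of $\theta$, then finitely many of them do.

*Proof.* The compact set $\{(x,x'):\theta(x)\ne\theta(x')\}$ is covered by the open sets $\{(x,x'):\psi(x)\ne\psi(x')\}$ for $\psi\in\Psi$. Take a finite subcover. ∎

Fix a prime $p\mid m$. Let $H=E^{(p)}$ and $H_j=H\cap E_j$, and let $H^{[r]}$ be the group of cubes with entries in $H$. By Lemma 6, $H$ and the $H^{[r]}$ are compact. Say that $\phi:H\to\mathbb F_p$ has *finite degree* if $\deg_p(\phi\circ\mathbf g)$ is bounded over all $r$ and all $\mathbf g\in H^{[r]}$.

**Lemma 8.** Every continuous $\phi:H\to\mathbb F_p$ has finite degree.

*Proof.* Let $\mathcal A_j$ be the algebra of continuous functions $H\to\mathbb F_p$ that are constant on cosets of $H_j$. Thus $\mathcal A_1$ consists of the constants, and $\mathcal A_K$ of all continuous functions. Write $\phi^a(g)=\phi(ag)$.

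*Step 1: if $1\le j<K$ and $\phi\in\mathcal A_{j+1}$, then $\{\phi^a:a\in H_j\}$ is a finite subset of $\mathcal A_{j+1}$.*

If two members of $H^{[j+1]}$ agree outside the top vertex, their top entries lie in the same coset of $H_{j+1}$. So the value of $\phi$ at the top entry is determined by the other entries. By Lemma 7, there is a continuous finite-valued function $\psi$ on $H$ whose values at the other entries already determine it.

Apply this to the cube

$$z\mapsto a^{z_1\cdots z_j}g^{z_{j+1}},\qquad a\in H_j,\ g\in H.$$

Its top entry is $ag$. Its other entries are $1$, $a$ and $g$, in fixed positions. Hence $\phi(ag)=\Theta(\psi(a),\psi(g))$ for a fixed function $\Theta$. There are therefore finitely many functions $\phi^a$, and each is continuous. Each is constant on cosets of $H_{j+1}$ by normality.

*Step 2: $\mathcal A_j$ separates the cosets of $H_j$.*

We use downward induction on $j$. The case $j=K$ holds because continuous functions separate points. Assume the claim for $j+1$, and suppose all members of $\mathcal A_j$ agree on $g$ and $g'$.

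Let $\Phi$ be a finite tuple from $\mathcal A_{j+1}$. By Step 1, the map $x\mapsto\{\Phi(ax):a\in H_j\}$ is continuous and finite-valued. It is constant on cosets of $H_j$, so the indicators of its level sets lie in $\mathcal A_j$. It therefore takes the same value at $g$ and $g'$. In particular, some $x\in H_jg$ has $\Phi(x)=\Phi(g')$.

The coset $H_jg$ is closed. Indeed, $x$ belongs to it exactly when the map with value $x$ at the top vertex and $g$ elsewhere lies in $H^{[j]}$. By compactness, a single $x\in H_jg$ agrees with $g'$ on all of $\mathcal A_{j+1}$. By induction, $g'\in H_{j+1}x\subseteq H_jg$.

*Step 3: every member of $\mathcal A_j$ has finite degree.*

We use upward induction on $j$, the case $j=1$ being trivial. Let $\phi\in\mathcal A_{j+1}$, and let $W$ be the span of $\{\phi^a:a\in H_j\}$. By Step 1, $W$ is finite-dimensional. The group $H_j$ acts on $W$, and $H_{j+1}\supseteq[H_j,H_j]$ acts trivially. So the action factors through a finite abelian $p$-group $\Gamma\le\mathrm{GL}(W)$. Write $\bar a$ for the image of $a$ in $\Gamma$.

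A $p$-group acting on a finite-dimensional $\mathbb F_p$-space is unitriangular in some basis. Thus $W$ has a basis $\phi_1,\phi_2,\dots$ with

$$\phi_i^a=\phi_i+\sum_{l<i}\lambda_{il}(\bar a)\,\phi_l\qquad(a\in H_j),\tag{3}$$

for some functions $\lambda_{il}:\Gamma\to\mathbb F_p$. We show by a second induction that each $\phi_i$ has finite degree.

Let $\mathbf a$ be a cube with entries in $H_j$, and write $\Gamma$ additively. The alternating sum of $\bar{\mathbf a}$ over a face is the image of $\Delta$ applied to that face. By (2), it vanishes on faces of dimension greater than $j$. So, in each cyclic factor of $\Gamma$, the map $\bar{\mathbf a}$ is a polynomial of degree at most $j$. Each $\lambda_{il}$ is a sum of products of functions of the cyclic factors. Lemma 2 therefore bounds the degree of $\lambda_{il}\circ\bar{\mathbf a}$ independently of $\mathbf a$ and of its dimension.

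By (3) and the second induction, there is now an $r$ such that

$$\deg_p\big(\phi_i\circ(\mathbf a\mathbf g)-\phi_i\circ\mathbf g\big)<r\tag{4}$$

for all such $\mathbf a$ and all cubes $\mathbf g$ in $H$ of the same dimension.

For $\mathbf g\in H^{[r]}$, let $\theta(\mathbf g)$ be the coefficient of $z_1\cdots z_r$ in $\phi_i\circ\mathbf g$. This is a continuous function of $\mathbf g$. If $\mathbf g$ and $\mathbf g'$ agree vertexwise modulo $H_j$, then (4) with $\mathbf a=\mathbf g'\mathbf g^{-1}$ gives $\theta(\mathbf g)=\theta(\mathbf g')$. By Step 2 and Lemma 7, $\theta(\mathbf g)$ is a function of finitely many values $\psi(\mathbf g(z))$ with $\psi\in\mathcal A_j$. These $\psi$ have finite degree by the first induction.

It follows that there is a $D$ such that, for every $r'$ and every $\mathbf g\in H^{[r+r']}$, the function $w\mapsto\theta(\mathbf g(\cdot,w))$ has degree at most $D$. This function is the polynomial multiplying $z_1\cdots z_r$ in $\phi_i(\mathbf g(z,w))$. The same argument applies to any $r$ coordinates. Hence every monomial of $\phi_i\circ\mathbf g$ has degree at most $r+D$. ∎

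For $y\in\Omega$, let $\deg_py$ be the supremum of the degrees of its restrictions to the subsets of a finite set. Lemma 8 controls $y$ only outside a finite exceptional set of variables. The next lemma removes that exception.

**Lemma 9.** Let $y\in\Omega$. Suppose that, for every $A\in\mathcal F$, the function $g\mapsto(gy)(A)$ on $E$ depends only on $g_{(p)}$. Then $\deg_py<\infty$.

*Proof.* Fix $A$. Taking $p$-components and applying Lemma 8 gives a $D$ such that $z\mapsto(\mathbf g(z)y)(A)$ has degree at most $D$ for every cube $\mathbf g$ in $E$.

Consider the set of all $\mathbf g\in M^{\{0,1\}^{D+1}}$ for which this function has nonzero alternating sum modulo $p$. It is closed and disjoint from $E^{[D+1]}$. The compact sets $E_S^{[D+1]}$ decrease as $S$ grows, so it is disjoint from one of them. Thus there is a finite $S$, depending on $A$, such that $B\mapsto y(A\cup(B\setminus S))$ has finite degree. Every larger $S$ also works.

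We can therefore choose finite sets $\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_K$ such that $S_i$ works for every subset of $S_{i-1}$. Let $J_i=S_i\setminus S_{i-1}$. Then

$$y(A\setminus J_i)=\sum_{Z\subseteq S_{i-1}}\mathbf 1[A\cap S_{i-1}=Z]\;y\big(Z\cup(A\setminus S_i)\big)$$

has finite degree as a function of $A$. So does $A\mapsto y(A\setminus\bigcup_{i\in I}J_i)$ for every nonempty $I\subseteq[K]$, since it is a further restriction.

The $J_i$ are disjoint, so $I\mapsto A\setminus\bigcup_{i\in I}J_i$ is a $K$-cube of sets. By Lemma 4(c), the value $y(A)$ at $I=\emptyset$ is determined by the other $2^K-1$ values, through a rule that does not depend on $A$. Hence $y$ is a function of finitely many functions of finite degree. ∎

### 4.4 Separating the Primes

**Lemma 10.** Suppose every profile of $C$ has a prime-power period. For every $y\in\Omega$ there is a finite $S$ such that, for each $Z\subseteq S$, the function

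$$y_Z(A)=y\big(Z\cup(A\setminus S)\big)$$

has finite degree over some prime field.

*Proof.* For $p\mid m$, define

$$U_p=\{A\in\mathcal F:\ (ahy)(A)\ne(hy)(A)\text{ for some }a\in E^{(p)},\ h\in E\}.$$

*The sets $U_p$ are disjoint.* Otherwise some function $\phi(g)=(gy)(A)$ depends on two Sylow components. By Lemma 3, there are $h\in E$, primes $p\ne q$, and elements $a\in E^{(p)}$, $b\in E^{(q)}$ with $\phi(ah)\ne\phi(h)\ne\phi(bh)$. The sequence $G(n)=\phi((ab)^nh)$ is a profile, so it has a prime-power period $L$. One of $p,q$, say $p$, does not divide $L$. Choose $n$ congruent to $1$ modulo the order of $a$, and divisible by both $L$ and the order of $b$. Since $a$ and $b$ commute, $G(n)=\phi(ah)\ne G(0)$. This is a contradiction.

*For $p\ne q$, there is a finite $S$ such that $A\cap S\ne A'\cap S$ whenever $A\in U_p$ and $A'\in U_q$.* Suppose not. For each $S\in\mathcal F$, choose $A_S\in U_p$ and $A'_S\in U_q$ that agree on $S$. Let $(a_S,h_S)$ and $(a'_S,h'_S)$ witness these memberships. Apply Lemma 4(b), at the set $A_S\cup A'_S$, to the following four functions of $B$:

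$$(a_Sh_Sy)(A_S\cap B),\quad(h_Sy)(A_S\cap B),\quad(a'_Sh'_Sy)(A'_S\cap B),\quad(h'_Sy)(A'_S\cap B).$$

Intersecting both sets with the resulting $B$ preserves the witnesses and the agreement on $S$. So we may assume $|A_S|,|A'_S|<R(4)$.

Take an ultrafilter on $\mathcal F$ that contains $\{S:S\supseteq S_0\}$ for every $S_0\in\mathcal F$. Below, "most" and limits refer to this ultrafilter. Let

$$A_*=\{v:v\in A_S\text{ for most }S\}.$$

Then $|A_*|<R(4)$. Using $A'_S$ in place of $A_S$ gives the same set, because each $v$ lies in most $S$. Put $B_S=A_S\setminus A_*$. For most $S$ we have $A_S=A_*\cup B_S$, and every fixed finite set is disjoint from most $B_S$. Define

$$\xi(n)=\lim_S\ T_{B_S}\,a_S^n\,h_S\ \in M .$$

Fix $r$ and $S_0$. By Lemma 5(b), the map $z\mapsto T_{B_S}a_S^{|z|}h_S$ lies in $E^{[r]}_{S_0}$ for most $S$. So $\xi$ is a polynomial sequence in $E$. The $p$-part of $m$ is a period of $\xi$, and Lemma 6 gives $\xi(1)\xi(0)^{-1}\in E^{(p)}$. On the other hand,

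$$(\xi(n)y)(A_*)=\lim_S\,(a_S^nh_Sy)(A_S)$$

takes different values at $n=0$ and $n=1$. Hence $A_*\in U_p$. The same argument with $A'_S$ gives $A_*\in U_q$, contradicting disjointness.

*Conclusion.* Let $S$ be the union of the sets just obtained, over all pairs of primes dividing $m$. Fix $Z\subseteq S$. Then $y_Z\in\Omega$, and

$$(gy_Z)(A)=(gy)\big(Z\cup(A\setminus S)\big)\qquad(g\in E).$$

Indeed, this holds for $g=T_B$ with $B\cap S=\emptyset$, and it passes to limits. All the sets $Z\cup(A\setminus S)$ have the same intersection with $S$. So there is a prime $p\mid m$ such that none of them lies in $U_q$ for any $q\ne p$. Thus $(gy_Z)(A)$ depends only on $g_{(p)}$ for every $A$, and Lemma 9 applies. ∎

### 4.5 Returning to Finitely Many Variables

*Proof of Theorem 1.* By Lemma 4(d), all profiles are periodic. Suppose they all have prime-power periods but $C$ is not tame. For each $t\ge2$, choose $f_t\in C_{d_t}$ that is not $t$-tame. Then $d_t>t$.

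Fix a nonprincipal ultrafilter on the indices $t$, and let $V$ be the ultraproduct of the sets $[d_t]$. Thus an element of $V$ is a sequence $(v_t)$ with $v_t\in[d_t]$, and two sequences are identified if they agree for most $t$. The set $V$ is infinite. Fix a representative of each element. For finite $A\subseteq V$, put

$$A_t=\{v_t:v\in A\},\qquad y(A)=\lim_tf_t(A_t).$$

For each finite $W\subseteq V$ and most $t$, the map $v\mapsto v_t$ is injective on $W$, and $y(A)=f_t(A_t)$ for all $A\subseteq W$. Hence $y\in\Omega$. Lemma 10 gives a finite $S$, primes $p_Z$ and a number $D$ such that $\deg_{p_Z}y_Z\le D$ for all $Z\subseteq S$.

For most $t$, the index $t$ exceeds $|S|$, $D$ and all the $p_Z$. Since $f_t$ is not $t$-tame, there is $Z\subseteq S$ such that fixing the variables $S_t$ according to $Z_t$ leaves degree greater than $D$ over $\mathbb F_{p_Z}$. There are finitely many choices of $Z$, so one choice works for most $t$.

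For each such $t$, some $(D+1)$-dimensional face has nonzero alternating sum. That is, there are disjoint sets $I^t,A^t\subseteq[d_t]\setminus S_t$, with $|I^t|=D+1$, such that

$$\sum_{J\subseteq I^t}(-1)^{|J|}f_t(Z_t\cup J\cup A^t)\not\equiv0\pmod{p_Z}.$$

Apply Lemma 4(b) to the $2^{D+1}$ functions $B\mapsto f_t(Z_t\cup J\cup B)$. This lets us assume $|A^t|<R(2^{D+1})$, so $|A^t|$ takes a single value for most $t$.

Listing the elements of $I^t$ and $A^t$ now defines disjoint finite sets $I,A\subseteq V\setminus S$, with $I_t=I^t$ and $A_t=A^t$ for most $t$. The alternating sum of $y_Z$ over the face $\{J\cup A:J\subseteq I\}$ is nonzero modulo $p_Z$. This contradicts $\deg_{p_Z}y_Z\le D$. ∎

## 5 Separation Results

The proofs for this section appear in Appendix A. Let $\mathsf{MOD}_n$ be the class of functions $\mathbf 1[\ell(x)\equiv0\bmod n]$, where $\ell$ is an integer affine form.

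### 5.1 PQ Learning versus Agnostic Learning

An agnostic learner receives examples from an arbitrary labeled distribution and must come within $\epsilon$ of the least error in the class.

**Theorem 3.** Let $C$ be projection-closed. If $C$ consists of $t$-juntas for some fixed $t$, then it is agnostically learnable. Otherwise, an agnostic learner for $C$ yields a PAC learner for DNF or an agnostic learner for $\mathsf{MOD}_p$ for some prime $p$.

For $p=2$, the last conclusion includes learning parity with noise. Under the assumptions of Section 1.2, the projection-closed classes that separate PQ-learning from agnostic learning are therefore exactly the tame classes with unboundedly many relevant variables. Each of them contains a nonconstant periodic profile, as the class of parities does.

### 5.2 Hardness of Learning Congruences Modulo Composites

Call a periodic profile *split* if it is an XOR of sequences with prime-power periods.

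**Theorem 4.** Suppose a projection-closed class has a periodic profile that is not split. If the class is PQ-learnable, then $k$-juntas are PAC learnable in time $2^{O(k)}d^{O(\sqrt k)}\,\mathrm{poly}(1/\epsilon,1/\delta)$.

Vardi (2026) proved that if learning with errors in dimension $n$, with the parameters specified there, has no $2^{o(n)}$-time distinguisher, then $(\log d)$-juntas cannot be PAC learned in time $d^{o(\log d/(\log\log d)^2)}$. That assumption rules out both the conclusion of Theorem 4 and efficient learning of DNF. Given it, our assumption on $\mathsf{MIX}_{p,q}$ is needed only for classes whose profiles are all periodic and split.

For example, $\mathsf{MOD}_6$ is PAC learnable (Helmbold et al., 1992), but its profile $\mathbf 1[6\mid n]$ is not split. Under the same lattice assumption, it is not PQ-learnable. In contrast, $\mathsf{MOD}_4$ and $\mathsf{MOD}_9$ are tame by Lemma 2.

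### 5.3 Classes Closed under Renaming

Classes defined by size bounds need not be projection-closed. Say that $C$ is *closed under renaming* if $x\mapsto f(x_{i_1},\dots,x_{i_d})$ lies in $C_{d'}$ whenever $f\in C_d$ and $i_1,\dots,i_d\in[d']$ are distinct. Call a member of $\mathsf{MIX}_{p,q}$ *$k$-sparse* if its two forms together involve at most $k$ variables.

**Theorem 5.** Suppose $C$ is closed under renaming, PQ-learnable and not tame. Then there are primes $p\ne q$ and a constant $c$ such that, for every $k$, the $k$-sparse members of $\mathsf{MIX}_{p,q}$ are PAC learnable in time $O_k\big((d/(\epsilon\delta))^c\big)$.

Thus, if the exponent needed to learn these juntas is unbounded in $k$ for each pair of primes, tameness characterizes PQ-learnability for all classes closed under renaming.

## A Proofs from Section 5

*Proof of Theorem 3.* There are $O_t(d^t)$ functions that are $t$-juntas. Minimizing empirical error over all of them proves the first claim.

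Otherwise, members of $C$ depend on arbitrarily many variables. A Boolean function depending on $n$ variables has a point that is sensitive in $\Omega(\log n)$ coordinates (Simon, 1983). By projection, $C$ therefore contains functions $f$ on arbitrarily many variables with $f(\{i\})\ne f(\emptyset)$ for all $i$. For any $r$, Ramsey's theorem, applied to each subset size up to $r$, gives $r$ variables on which such an $f$ is symmetric when the others are zero. By König's lemma, $C$ has a profile $G$ with $G(0)\ne G(1)$.

If $C$ contains all conjunctions or all disjunctions, an agnostic learner for it PAC learns DNF (Kearns et al., 1994). Otherwise $G$ is periodic by Lemma 4(d), with least period $m>1$. Choose a prime $p\mid m$ and a $c$ with $G(c)\ne G(c+m/p)$. For every affine form $\ell$,

$$G\big(c+(m/p)\,\ell(x)^{p-1}\big)$$

equals $G(c)$ exactly when $\ell(x)\equiv0\pmod p$. As in (1), this function is a member of $C$ applied to the monomials of degree at most $p-1$. Running the agnostic learner on these monomials, with labels complemented if $G(c)=0$, learns $\mathsf{MOD}_p$. ∎

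*Proof of Theorem 4.* Let $C$ be the class, and view the profile $G$ as a function on the product of the prime-power factors of $\mathbb Z/m$, where $m$ is a period. Suppose that

$$G(c)\oplus G(c+\alpha)\oplus G(c+\beta)\oplus G(c+\alpha+\beta)=0$$

for all $c$ and all $\alpha,\beta$ in distinct factors. Then the effect of changing one coordinate is independent of the others, so $G$ is split. We can therefore choose $c,\alpha,\beta$ for which this expression equals $1$. Let $p,q$ be the corresponding primes. In (1), either $\gamma$ or $1-\gamma$ is then a conjunction of two literals.

Consider a conjunction of $k$ literals, and let $N(x)\in\{0,\dots,k\}$ be the number of false ones. Let $p^i$ and $q^j$ be the least powers of $p$ and $q$ exceeding $\sqrt k$. Since $p^iq^j>k$, the conjunction equals

$$\mathbf 1[p^i\mid N(x)]\wedge\mathbf 1[q^j\mid N(x)],$$

as in Barrington et al. (1994). By Lemma 2, the two factors have degree $O(\sqrt k)$ over $\mathbb F_p$ and $\mathbb F_q$, respectively. By (1), all these conjunctions are members of $C$, or all are members of $\bar C$, over $d^{O(\sqrt k)}$ monomials. A $k$-junta is an OR of at most $2^k$ of them, so Lemma 1 finishes the proof. ∎

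*Proof of Theorem 5.* Let $C^*$ be the class of all projections of members of $C$. It is projection-closed and not tame.

For each $k$, the set $C_k^*$ is finite. So there is an $s(k)$ such that every $k$-junta in $C^*$ is a projection of a member of $C$ on at most $s(k)$ variables. Map an example $x\in\{0,1\}^d$ to $s(k)$ copies of the vector $(0,1,x,\bar x)$. Feed the $i$th input of that member from the $i$th copy. This uses distinct coordinates, so the $k$-junta becomes a member of $C$ in dimension $s(k)(2d+2)$. Hence the $k$-juntas in $C^*$ are PQ-learnable in polynomial time, with an exponent independent of $k$.

Now apply Theorem 1 to $C^*$. In cases 1 and 2, a $k$-sparse member of $\mathsf{MIX}_{2,3}$ is an OR of at most $2^k$ conjunctions, each a $k$-junta in $C^*$ or each a $k$-junta in its complement. In case 3, take $p,q$ as in the proof of Theorem 2(b). That proof writes a $k$-sparse member of $\mathsf{MIX}_{p,q}$ as an OR of at most two members of $C^*$, or of its complement, over monomials whose degree is bounded independently of $k$. Each of these members reads at most $2^k$ multilinear monomials.

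In all cases, apply Lemma 1 to the class of $2^k$-juntas in $C^*$. The exponent of the resulting running time does not depend on $k$. ∎
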